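# The optimal rate of the estimation error in agnostic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk, under the square loss, with respect to an arbitrary bounded hypothesis space. Labels are bounded by 2, the regression function is bounded by 1 but otherwise arbitrary, and the learner may return any function. When the input distribution is known, the answer is a quantity $\rho_n$ defined by distances and inner products in $L_2$. For every convex space, the minimax excess risk equals $\rho_n$ up to absolute constants and an additive $O(1/n)$. For every space, it does so up to a logarithmic factor in the sample size and an additive $O(\log n/n)$. When the input distribution is only known to lie in a dominated family, an entropy version of $\rho_n$ gives the second statement. The fat-shattering dimension does not determine these rates. For Lipschitz functions on $[0,1]^d$ with $d\ge5$, the worst-case rate is $n^{-2/(2d-1)}$ if the input distribution is unknown and $n^{-1/(d-1)}$ if it is known. Another convex space, whose fat-shattering dimension has the same order, has rate $n^{-1/d}$ in both cases.

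## 1 Background

A learning method is judged by its estimation error: the risk of the function it returns minus the smallest risk in the hypothesis space. The standard way to control this error is to minimize the empirical risk and bound the largest deviation between empirical and true risks. E and Wang [5], building on Mendelson [13], studied the worst case of this deviation, which they call the universal estimation error. It has order $n^{-1/p}$ when the fat-shattering dimension at scale $\gamma$ has order $\gamma^{-p}$ with $p>2$. That settles the size of the bound. We ask for the size of the error itself, for the best learning method.

Let $\mathcal H$ be a nonempty class of measurable functions from $\mathcal X$ to $[-1,1]$. The data $D_n=\{(X_i,Y_i)\}_1^n$ are independent with law $P$. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$, and we assume throughout that

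$$|Y|\le2,\qquad|\eta|\le1.\tag{1.1}$$

The function $\eta$ need not belong to $\mathcal H$. The risk is $L_P(f)=\mathbb E(f(X)-Y)^2$. For a family $\mathcal M$ of input distributions, the *minimax estimation error* is

$$V_n(\mathcal H,\mathcal M)=\inf_{\hat f}\ \sup_{P:\ \mu\in\mathcal M}\Big\{\mathbb EL_P(\hat f)-\inf_{h\in\mathcal H}L_P(h)\Big\}.$$

The infimum is over all measurable learning rules, whose output may lie outside $\mathcal H$. We write $V_n(\mathcal H,\mu)$ when $\mathcal M=\{\mu\}$, and $V_n(\mathcal H)$ when $\mathcal M$ contains all distributions.

If $\mathcal H$ is convex and contains $0$, replacing (1.1) by the usual assumption $|Y|\le1$ changes $V_n$ by a factor of at most 4. Indeed, the usual model is contained in ours, it contains ours scaled by $1/2$, and $\mathcal H/2\subset\mathcal H$.

For classes with entropy of order $\gamma^{-p}$, Rakhlin, Sridharan and Tsybakov [15] obtained the optimal rate $n^{-2/(p+2)}$ when $p<2$. When $p>2$, they proved the upper bound $n^{-1/p}$ and gave a class with lower bound $n^{-1/(p-1)}$. To our knowledge, no complexity measure has been shown to give the rate for every class.

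We now define one. Norms and inner products are those of $L_2(\mu)$. For a baseline predictor $s:\mathcal X\to[-1,1]$, put

$$\Delta_s=L_P(s)-\inf_{h\in\mathcal H}L_P(h)=\|\eta-s\|^2-\inf_{h\in\mathcal H}\|\eta-h\|^2.$$

For real $m>0$, the *overlap radius* $\rho_m(\mathcal H,\mu)$ is the supremum of the numbers $t>0$ with the following property. There are a baseline $s$ and a finitely supported random function $\eta:\mathcal X\to[-1,1]$ such that

$$\Delta_s\ge t\ \text{ always},\qquad\mathbb E\exp\big(m\langle\eta-s,\eta'-s\rangle\big)\le\exp(mt/32),\tag{1.2}$$

where $\eta'$ is an independent copy of $\eta$. We set $\sup\emptyset=0$. In words, every $\eta$ is closer to $\mathcal H$ than to the baseline, and two residuals $\eta-s$ rarely have a large inner product.

Our main result (Theorems 3.5 and 4.1) is that for every $\mathcal H$, every $\mu$ and every $n\ge2$,

$$\tfrac12\rho_{2n}\le V_n(\mathcal H,\mu)\le2\rho_{cn/\log n}+C\frac{\log n}{n}.$$

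For convex $\mathcal H$ the logarithms disappear (Corollary 4.2):

$$\tfrac14\rho_n\le V_n(\mathcal H,\mu)\le C\Big(\rho_n+\frac1n\Big).$$

The constants are absolute. For an unknown input distribution in a dominated family, Theorems 3.2 and 4.1 give a characterization by relative entropy, which is less explicit.

In Sections 5 and 6 we compute the following rates. Both classes are convex and have fat-shattering exponent $p>2$.

| Class | $\sup_\mu V_n(\mathcal H,\mu)$ | $V_n(\mathcal H)$ |
|---|---|---|
| $\alpha$-Hölder ball on $[0,1]^d$, $\alpha\le1$, $p=d/\alpha$ | $n^{-2/(p+2)}+n^{-1/(p-1)}$, up to a logarithmic factor at $p=4$ | $n^{-2/(p+2)}+n^{-2/(2p-1)}$ |
| Convex hull of scaled parities | $n^{-1/p}$ | $n^{-1/p}$ |

Among convex classes with values in $[-1/2,1/2]$ and exponent $p$, the first row gives the fastest possible exponents and the second row the slowest.

## 2 Preliminaries

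Logarithms are natural. The constants $c,C$ are absolute in Sections 2–4. Afterwards they may depend on the parameters of the class. We always write $u=\eta-s$, so that $|u|\le2$ and

$$\Delta_s=\sup_{h\in\mathcal H}\big\{2\langle u,h-s\rangle-\|h-s\|^2\big\}\le4.\tag{2.1}$$

The sequence $V_n$ is nonincreasing and $0\le V_n\le1$. By Jensen's inequality, $\rho_m$ is also nonincreasing.

### 2.1 Fat-shattering dimension

Points $x_1,\dots,x_N$ are *$\gamma$-shattered* with witness $s$ if for every $\sigma\in\{\pm1\}^N$ some $h\in\mathcal H$ satisfies $\sigma_i(h(x_i)-s(x_i))\ge\gamma$ for all $i$. The largest such $N$ is $\mathrm{fat}_\gamma(\mathcal H)$.

If $\mathcal H$ is convex, one can require $h(x_i)=s(x_i)+\gamma\sigma_i$ exactly. This holds because the convex hull of the $2^N$ shattering vectors has support function at least that of the cube $s+[-\gamma,\gamma]^N$.

If $\mathrm{fat}_\gamma(\mathcal H)\le C\gamma^{-p}$ with $p>2$, then $V_n(\mathcal H)\le Cn^{-1/p}$ under the usual measurability assumptions [5, 15, 16].

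### 2.2 Priors and Bayes risk

We may assume that $Y\in\{-2,2\}$. A learner can round each label at random to $\pm2$ without changing its mean, and the excess risk of a function depends only on $(\mu,\eta)$. Averaging the output over the rounding can only reduce its risk. We may also assume that $|\hat f|\le1$.

A *prior* $\pi$ is a finitely supported distribution on pairs $(\mu,\eta)$ with $\mu\in\mathcal M$. Draw a pair from $\pi$, and then draw $D_n$ and a test pair $(X,Y)$. Let $r_n(\pi)$ be the smallest average estimation error. It is attained by $\mathbb E[Y\mid D_n,X]$. Hence, for every baseline $s$,

$$r_n(\pi)=\mathbb E_\pi\Delta_s-a_n,\qquad a_n:=\mathbb E\big(\mathbb E[Y\mid D_n,X]-s(X)\big)^2.\tag{2.2}$$

The sequence $a_n$ is nondecreasing.

We call $\mathcal M$ *dominated* if its members have densities with respect to one $\sigma$-finite measure. Examples are a single distribution and all distributions on a countable set.

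**Lemma 2.1** *We have $V_n(\mathcal H,\mathcal M)\ge\sup_\pi r_n(\pi)$, with equality if $\mathcal M$ is dominated.*

*Proof* The inequality is immediate. In the dominated case, the rules form the unit ball of an $L_\infty$ space on $(\mathcal X\times\{\pm2\})^n\times\mathcal X$, which is convex and weak\* compact. The average error is convex and weak\* lower semicontinuous in the rule. It is bounded and linear in the prior. Sion's minimax theorem [19] therefore applies. □

### 2.3 Entropy radius

Let $I_m(\pi,s)$ be the relative entropy of the law of $(Y_1,\dots,Y_m)$ given $(X_1,\dots,X_m)$, with respect to independent $\pm2$ labels with means $s(X_i)$, averaged over the inputs. Fix $\kappa=2^{-14}$.

**Definition 2.2** For an integer $m\ge1$, the *entropy radius* $\tau_m(\mathcal H,\mathcal M)$ is the supremum of the numbers $t>0$ for which some baseline $s$ and prior $\pi$ satisfy

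$$\Delta_s\ge t\ \text{ on the support of }\pi,\qquad I_m(\pi,s)\le\kappa mt.$$

Let $\mathrm{kl}(a,b)$ be the relative entropy between $\pm2$ variables with means $a,b\in[-1,1]$. Pinsker's inequality and the $\chi^2$ bound give

$$(a-b)^2/8\le\mathrm{kl}(a,b)\le(a-b)^2/3.\tag{2.3}$$

**Lemma 2.3** *For $0\le n<m$,*

$$\frac{m-n}{8}\,a_n\le I_m(\pi,s)\le\frac m3\,a_m.$$

*Proof* Let $M_i=\mathbb E[Y_i\mid X_1,\dots,X_m,Y_1,\dots,Y_{i-1}]$. By the chain rule, $I_m=\sum_i\mathbb E\,\mathrm{kl}(M_i,s(X_i))$. The conditioning includes $X_i$ and $i-1$ complete observations. It is included in the information given by $X_i$ and the other $m-1$ complete observations. Jensen's inequality and exchangeability thus give

$$a_{i-1}\le\mathbb E(M_i-s(X_i))^2\le a_{m-1}.$$

Now use (2.3) and the monotonicity of $a_n$. □

When $\eta\in\mathcal H$, optimal rates are described by metric entropy, as in Birgé [4] and Yang and Barron [22]. Without that assumption, the closest results besides [15] are the offset Rademacher bounds of Liang, Rakhlin and Sridharan [12] and the bounds through Gaussian processes of Bartl and Mendelson [2].

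Our proof draws on several earlier ideas. Vadhan [20] and Kothari and Livni [11] related learning to distinguishing labels from noise, with polynomial losses. Lemma 3.1 is a version of this principle that preserves the rate. The exponential moment in (1.2) is the one used in Ingster's lower bounds for testing [9], and our main step is a converse to that method. Lemma 3.3 is related to the channel comparisons in [14, 17], and its proof is an interpolation in the style of [7]. Shamov [18] obtained polynomial moment bounds for inner products of random Gaussian shifts, whereas Lemma 3.4 gives an exponential moment.

## 3 Upper bound

We first show that each new block of observations removes a fixed fraction of the error, until the error reaches the level of the entropy radius.

**Lemma 3.1** *Let $\mathcal M$ be dominated. Put $\theta=3\kappa/4$ and $\epsilon_m=\tau_m+4/(\kappa m)$. For all $j\ge0$ and $m\ge1$,*

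$$V_{j+m}\le(1-\theta)V_j+2\theta\epsilon_m.$$

*Proof* Write $\epsilon=\epsilon_m$. Fix a prior $\pi$ and let $s$ be its Bayes predictor without data, so that $\mathbb E_\pi\Delta_s=r_0(\pi)$. Split the support of $\pi$ into the sets

$$B_0=\{\Delta_s<\epsilon\},\qquad B_k=\{2^{k-1}\epsilon\le\Delta_s<2^k\epsilon\},\quad k\ge1.$$

Let $w_k=\pi(B_k)$, and let $\pi_k$ be $\pi$ conditioned on $B_k$ when $w_k>0$. Put $T=\sum_kw_k2^k$. Then $r_0(\pi)\le\epsilon T$.

Since $\epsilon>\tau_m$, Definition 2.2 gives $I_m(\pi_k,s)\ge\kappa m2^{k-1}\epsilon$ for $k\ge1$. The difference $\sum_kw_kI_m(\pi_k,s)-I_m(\pi,s)$ is the mutual information between the index $k$ and the labels, given the inputs. It is at most the entropy of $(w_k)$, which is at most $\sum_kw_k\log2^{k+1}\le T$. As $\kappa m\epsilon\ge4$, we obtain

$$I_m(\pi,s)\ge\frac{\kappa m\epsilon}{2}(T-1)-T\ge\frac{\kappa m}{4}\big(r_0(\pi)-2\epsilon\big).$$

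Lemma 2.3 gives $a_m\ge\theta(r_0(\pi)-2\epsilon)$. By (2.2),

$$r_m(\pi)\le(1-\theta)r_0(\pi)+2\theta\epsilon.$$

This holds for every prior, and in particular for the posterior after $j$ observations. Averaging over those observations gives $r_{j+m}(\pi)\le(1-\theta)r_j(\pi)+2\theta\epsilon$. Lemma 2.1 completes the proof. □

**Theorem 3.2** *Let $\mathcal M$ be dominated. For every $\mathcal H$ and $n\ge1$,*

$$V_n(\mathcal H,\mathcal M)\le\frac Cn\Big(1+\max_{1\le m\le n}m\tau_m\Big).\tag{3.1}$$

*Moreover, if $n\ge2$ and $1\le m\le cn/\log n$, then*

$$V_n(\mathcal H,\mathcal M)\le2\tau_m+C/m.\tag{3.2}$$

*Proof* Iterating Lemma 3.1 gives

$$V_{j+Jm}\le e^{-\theta J}V_j+2\epsilon_m.\tag{3.3}$$

Taking $j=0$ and $J=\lceil\theta^{-1}\log n\rceil$ proves (3.2).

For (3.1), take $J=\lceil2/\theta\rceil$ and $A=\max_{m\le n}m\epsilon_m\ge1$. We show by induction that $V_k\le16JA/k$ for $1\le k\le n$. This is clear for $k<4J$. Otherwise let $m=\lfloor k/(2J)\rfloor\ge k/(4J)$ and $j=k-Jm\in[k/2,k)$. By (3.3),

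$$V_k\le\frac14\cdot\frac{32JA}{k}+\frac{8JA}{k}=\frac{16JA}{k}.\qquad\square$$

For the rest of this section, $\mathcal M=\{\mu\}$. We pass from relative entropy to inner products in two steps. Fix $\pi$ and $s$. The possible values of $u$ span a finite-dimensional subspace of $L_2(\mu)$. Let $g$ be an independent standard Gaussian vector in this subspace, with law $\nu$, and put

$$Z_\lambda=\sqrt\lambda\,u+g.$$

**Lemma 3.3** *The relative entropy of the law of $Z_{m/8}$ with respect to $\nu$ is at most $I_m(\pi,s)+4/3$.*

*Proof* Let $F_j(\lambda)$ be the relative entropy of the law of $(D_j,Z_\lambda)$ with respect to its law when $u=0$. Thus $F_j(0)=I_j$. Put

$$b_j(\lambda)=\mathbb E\big\|\mathbb E[u\mid D_j,Z_\lambda]\big\|^2\le4.$$

Given $(D_j,Z_\lambda)$, the next input has law $\mu$ under both laws. The chain rule and (2.3) therefore give

$$b_j/8\le F_{j+1}-F_j\le b_j/3.\tag{3.4}$$

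For any prior, the relative entropy of $Z_\lambda$ with respect to $\nu$ equals $\frac\lambda2\mathbb E\|u\|^2$ minus the mutual information between $u$ and $Z_\lambda$. By [8], this mutual information has derivative $\frac12\mathbb E\|u-\mathbb E[u\mid Z_\lambda]\|^2$ in $\lambda$. Applying these two facts to the posterior given $D_j$, we find

$$F_j'(\lambda)=b_j(\lambda)/2.\tag{3.5}$$

Let $G(x,\lambda)=\mathbb EF_N(\lambda)$, where $N$ is Poisson with mean $x$. The $b_j$ are continuous and uniformly bounded, so we may differentiate term by term. By (3.4) and (3.5),

$$\partial_xG=\mathbb E[F_{N+1}-F_N]\ge\tfrac18\mathbb Eb_N=\tfrac14\partial_\lambda G.$$

Hence $G(m/2-4\lambda,\lambda)$ is nonincreasing in $\lambda$, and $G(0,m/8)\le G(m/2,0)$. The left side is the relative entropy in the statement. With $N$ Poisson of mean $m/2$, (3.4) bounds the right side by

$$I_m+\tfrac43\mathbb E(N-m)_+\le I_m+\tfrac43\mathbb E2^{N-m}=I_m+\tfrac43(\sqrt e/2)^m\le I_m+\tfrac43.\qquad\square$$

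**Lemma 3.4** *There is a set $A$ with $\pi(A)\ge1/2$ such that, for independent $u,u'$ drawn from $\pi$ conditioned on $A$,*

$$\log\mathbb E\exp\Big(\frac m{32}\langle u,u'\rangle\Big)\le8I_m(\pi,s)+27.$$

*Proof* Put $v=\sqrt{m/32}\,u$, so that $Z_{m/8}=2v+g$. Consider the likelihood ratio for half of this shift,

$$\Lambda(z)=\mathbb E_\pi\exp\big(\langle v,z\rangle-\|v\|^2/2\big).$$

Let $b=8I_m+24$ and $B=\{\Lambda\le e^b\}$. The set $B$ is convex. Since $\int\Lambda\,d\nu=1$, we have $\nu(B^c)\le e^{-b}$. Lemma 3.3 and the data processing inequality give

$$\mathbb P(2v+g\notin B)\le\frac{I_m+4/3+\log2}{b}\le\frac18.$$

Let $A$ be the set on which $\mathbb P_g(2v+g\notin B)\le1/4$. By Markov's inequality, $\pi(A)\ge1/2$.

Take any two values $v,v'$ arising from $A$. With probability at least $1/2$, both $2v+g$ and $2v'+g$ lie in $B$. By convexity, their midpoint $v+v'+g$ then lies in $B$ too. Completing the square in the Gaussian integral, we get

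$$e^b\ge\int_B\Lambda^2\,d\nu=\mathbb E_{\pi\otimes\pi}\Big[e^{\langle v,v'\rangle}\,\mathbb P_g(v+v'+g\in B)\Big]\ge\frac12\,\mathbb E_{\pi\otimes\pi}\Big[e^{\langle v,v'\rangle}1_{A\times A}\Big].$$

Dividing by $\pi(A)^2\ge1/4$ bounds the conditional expectation by $8e^b\le e^{b+3}$. □

**Theorem 3.5** *For every $\mathcal H$, every $\mu$ and every $n\ge1$,*

$$V_n(\mathcal H,\mu)\le\frac Cn\Big(1+\sup_{0<m\le n}m\rho_m\Big).\tag{3.6}$$

*Moreover, for $n\ge2$,*

$$V_n(\mathcal H,\mu)\le2\rho_{cn/\log n}+C\frac{\log n}{n}.\tag{3.7}$$

*Proof* Suppose that $s,\pi,t$ satisfy Definition 2.2 and that $mt\ge2^{16}$. The conditioned prior of Lemma 3.4 still has $\Delta_s\ge t$, and

$$8I_m+27\le2^{-11}mt+27\le2^{-10}mt.$$

So it satisfies (1.2) with $m/32$ in place of $m$. We conclude that

$$\tau_m\le\rho_{m/32}+2^{16}/m.$$

Now (3.6) follows from (3.1). For (3.7), apply (3.2) with the largest admissible integer $m$, and use the monotonicity of $\rho$. If there is no admissible $m$, then (3.7) follows from $V_n\le1$. □

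## 4 Lower bound

The reverse inequalities need no assumption on $\mathcal M$.

**Theorem 4.1** *For every $\mathcal H$, $\mathcal M$, $\mu$ and $n\ge1$,*

$$V_n(\mathcal H,\mathcal M)\ge\tfrac12\tau_{2n}(\mathcal H,\mathcal M),\qquad V_n(\mathcal H,\mu)\ge\tfrac12\rho_{2n}(\mathcal H,\mu).$$

*Proof* Let $m=2n$. Suppose that $\Delta_s\ge t$ on the support of $\pi$ and that $I_m\le mt/32$. Lemma 2.3 gives $a_n\le t/2$, so $V_n\ge t/2$ by (2.2) and Lemma 2.1. This proves the first bound.

For the second, it suffices to show that $I_m\le\log\mathbb Ee^{m\langle u,u'\rangle}$ when $\mu$ is fixed. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. That second moment is

$$\mathbb E\Big(1+\int\frac{uu'}{4-s^2}\,d\mu\Big)^m=\sum_{k=0}^m\binom mk\int\Big(\mathbb E\prod_{i=1}^ku(x_i)\Big)^2\prod_{i=1}^k\frac{d\mu(x_i)}{4-s(x_i)^2}.$$

The integrands are nonnegative and $4-s^2\ge1$. The sum is therefore at most

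$$\sum_{k\ge0}\frac{m^k}{k!}\,\mathbb E\langle u,u'\rangle^k=\mathbb Ee^{m\langle u,u'\rangle},\tag{4.1}$$

in which every term is nonnegative. □

**Corollary 4.2** *If $\mathcal H$ is convex, or more generally star-shaped about one of its elements, then for every $\mu$ and $n\ge1$,*

$$\tfrac14\rho_n\le V_n(\mathcal H,\mu)\le C(\rho_n+1/n).$$

*Proof* Let $h_0$ be a center of $\mathcal H$ and let $0<\lambda\le1$. Apply the map $f\mapsto h_0+\lambda(f-h_0)$ to $s$ and $\eta$ in (1.2). It preserves the range $[-1,1]$ and maps $\mathcal H$ into itself. It multiplies the inner products by $\lambda^2$, and the new value of $\Delta_s$ is at least $\lambda^2t$. Thus $\rho_{m/\lambda^2}\ge\lambda^2\rho_m$, which means that $m\rho_m$ is nondecreasing. Now use Theorem 4.1 and (3.6). □

## 5 Known or unknown input distribution

Shattering gives one lower bound when $\mu$ is known and, for $p>3$, a larger one when it is not. The term $n^{-1/(p-1)}$ below extends the example of [15]. For the larger bound we hide the informative points among heavier uninformative ones, a device familiar from distribution testing [3].

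**Theorem 5.1** *Let $\mathcal H$ be convex with values in $[-1/2,1/2]$. Suppose that $p>2$ and $\mathrm{fat}_\gamma(\mathcal H)\ge c_0\gamma^{-p}$ for all small $\gamma$. Then*

$$\sup_\mu V_n(\mathcal H,\mu)\ge c\big(n^{-2/(p+2)}+n^{-1/(p-1)}\big),\tag{5.1}$$

$$V_n(\mathcal H)\ge c\big(n^{-2/(p+2)}+n^{-2/(2p-1)}\big).\tag{5.2}$$

*Proof* Take $N\ge c_0\gamma^{-p}$ points on which $\mathcal H$ contains $s+\gamma\sigma$ for every sign vector $\sigma$. Note that $|s|\le1/2$. Let $\sigma$ be uniformly random.

First let $\mu$ be uniform on these points, and let $u=\beta\sigma$ with $\gamma\le\beta\le1/2$. By (2.1), $\Delta_s\ge\beta\gamma$. Also,

$$\mathbb Ee^{m\langle u,u'\rangle}=\cosh(m\beta^2/N)^N\le e^{m^2\beta^4/(2N)}.$$

Hence $\rho_m\ge\beta\gamma$ whenever $16m\beta^3\le\gamma N$. This condition holds for $\beta=\gamma=cm^{-1/(p+2)}$, and also for $\beta=1/2$ and $\gamma=cm^{-1/(p-1)}$. Theorem 4.1 gives (5.1), and with it the first term of (5.2).

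Next suppose that $N\ge8n$. Choose a uniformly random subset $S$ of $2n$ of the points, independently of $\sigma$.

- Each point of $S$ gets mass $q=1/(4n)$ and $u=0$.
- Each other point gets mass $w=1/(2(N-2n))$ and $u=\sigma/2$.

Then $\Delta_s\ge\gamma/2-\gamma^2$ and $w/q\le4n/N\le1/2$.

We bound the posterior mean of $u$ at the test input $x$. If $x$ does not occur in the data, this mean is zero by symmetry. Suppose that $x$ occurs $j\ge1$ times. Let $\ell(S)$ be the likelihood of the data and the test input, averaged over $\sigma$. It is a product over the points, and unobserved points contribute the factor 1.

If $x\notin S$, at least $n$ points $z\in S$ are unobserved. For each of them put $S'=(S\setminus\{z\})\cup\{x\}$. A label at $x$ has probability at most $3/4$ under $S$ and at least $3/8$ under $S'$. Therefore

$$\frac{\ell(S)}{\ell(S')}\le2^j\Big(\frac wq\Big)^{j+1}\le32\Big(\frac nN\Big)^2.$$

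Each $S'$ arises from at most $N$ pairs $(S,z)$. Summing over the pairs shows that the posterior probability of $x\notin S$ is at most $32n/N$. Hence $a_n\le256(n/N)^2$, and (2.2) gives

$$V_n(\mathcal H)\ge\gamma/2-\gamma^2-256(n/N)^2.$$

Take $\gamma=c_1n^{-2/(2p-1)}$. Then $(n/N)^2\le c_1^{2p-1}\gamma/c_0^2$. For small $c_1$, this ensures both $N\ge8n$ and $V_n(\mathcal H)\ge\gamma/4$. □

## 6 Application

### 6.1 Classes with small linear widths

For classes that are well approximated by linear subspaces, a known input distribution moves the phase transition from $p=2$ to $p=4$. The proof uses a form of Welch's bound on inner products [21].

**Theorem 6.1** *Let $p>2$. Suppose that for every $N\ge1$ there is a subspace $E_N\subset L_2(\mu)$ of dimension at most $N$ such that every $h\in\mathcal H$ is within $C_0N^{-1/p}$ of $E_N$. Then, for $n\ge2$,*

$$V_n(\mathcal H,\mu)\le C\begin{cases}n^{-2/(p+2)}&\text{if }p<4,\\ n^{-1/3}\log^{4/3}n&\text{if }p=4,\\ n^{-1/(p-1)}&\text{if }p>4,\end{cases}$$

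*where $C$ depends only on $p$ and $C_0$.*

*Proof* Suppose that (1.2) holds, and put $K=mt/32$. If $K<2$, then $mt<64$, so we assume $K\ge2$. Let $j$ be an even integer in $[K,2K]$. Since the terms of (4.1) are nonnegative,

$$\mathbb E\langle u,u'\rangle^j\le j!\,e^Km^{-j}\le(ej/m)^j.$$

Let $\Pi$ be an orthogonal projection of rank at most $N$, and let $g,g'$ be independent standard Gaussian vectors in its range. The Cauchy–Schwarz inequality for the tensors $\mathbb Eu^{\otimes j}$ and $\mathbb Eg^{\otimes j}$ gives

$$\big(\mathbb E\langle u,g\rangle^j\big)^2\le\mathbb E\langle u,u'\rangle^j\ \mathbb E\langle g,g'\rangle^j.$$

The Gaussian moments satisfy

$$\mathbb E\langle u,g\rangle^j\ge(j-1)!!\,\big(\mathbb E\|\Pi u\|^2\big)^{j/2},\qquad\mathbb E\langle g,g'\rangle^j\le(j-1)!!\,(N+j)^{j/2}.$$

Since $(j-1)!!\ge(j/(2e))^{j/2}$, we obtain

$$\mathbb E\|\Pi u\|^2\le\frac{7\sqrt{j(N+j)}}{m}\le\begin{cases}2t/3&\text{if }N\le2K,\\ 3\sqrt{tN/m}&\text{if }N\ge2K.\end{cases}\tag{6.1}$$

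Let $\Pi_k$ project onto the span of $s,E_1,E_2,E_4,\dots,E_{2^k}$. Its rank is at most $2^{k+1}$, and $\|(\Pi_k-\Pi_{k-1})(h-s)\|\le C2^{-k/p}$ for $h\in\mathcal H$. Let $k_0$ be the largest integer with $2^{k_0}\le K$. Decomposing $h-s$ in (2.1) gives

$$t\le\|\Pi_{k_0}u\|^2+C\sum_{k>k_0}2^{-k/p}\|\Pi_ku\|.$$

Take expectations, and use (6.1) together with $\|u\|\le2$:

$$t\le C\sum_{2^k>K}2^{-k/p}\min\big\{1,(t2^k/m)^{1/4}\big\}.$$

The right side is at most $C(mt)^{-1/p}t^{1/2}$ if $p<4$, at most $C(t/m)^{1/4}\log m$ if $p=4$, and at most $C(t/m)^{1/p}$ if $p>4$. Solve for $t$ and apply (3.6). □

### 6.2 Lipschitz and Hölder functions

For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the functions $h:[0,1]^d\to[-1/2,1/2]$ with $|h(x)-h(y)|\le\|x-y\|_\infty^\alpha$. Put $p=d/\alpha$. This class is convex, and its fat-shattering dimension has order $\gamma^{-p}$. It has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-p})$ elements [10].

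**Theorem 6.2** *If $p>2$, then*

$$V_n(\mathcal H_\alpha)\asymp n^{-2/(p+2)}+n^{-2/(2p-1)}.$$

*If also $p\ne4$, then*

$$\sup_\mu V_n(\mathcal H_\alpha,\mu)\asymp n^{-2/(p+2)}+n^{-1/(p-1)}.$$

*At $p=4$, the second statement holds up to a factor $\log^{4/3}n$.*

*Proof* The lower bounds are Theorem 5.1. For known $\mu$, the upper bound follows from Theorem 6.1 with spaces of piecewise constant functions. It remains to bound $V_n(\mathcal H_\alpha)$ from above.

Rounding the inputs to a grid of mesh $\delta$ changes each risk $L_P(h)$ by $O(\delta^\alpha)$. So it suffices to treat the dominated family of all distributions on a finite grid, with constants independent of the grid. We bound its entropy radius.

Let $s,\pi,t$ satisfy Definition 2.2 with $m\ge2$, and put $n=\lfloor m/2\rfloor$. By Lemma 2.3, $a_n\le16\kappa t\le t/8$. Let $N_0$ be the largest power of $2^d$ not exceeding $c_1nt$, where $c_1$ is a small constant. If there is no such power, then $t\le C/n$ and we are done.

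*The coarse part.* Let $\mathcal G\subset\mathcal H_\alpha$ be an $N_0^{-1/p}$-net with $\log|\mathcal G|\le CN_0$, and let $g_h$ be the net point assigned to $h$. Since $\|h-s\|^2\ge\frac12\|g_h-s\|^2-\|h-g_h\|^2$, formula (2.1) gives

$$t\le2\Big[L_P(s)-\min_{g\in\mathcal G}L_P\Big(\frac{s+g}2\Big)\Big]+N_0^{-2/p}+2\sup_h\langle u,h-g_h\rangle.\tag{6.2}$$

For any $M$ functions with values in $[-1,1]$, the progressive mixture rule has expected excess risk at most $C\log M/n$ under every $P$; see [1]. The Bayes rule does at least as well on average. So the bracket in (6.2) has mean at most $a_n+CN_0/n$, which is at most $t/4$ when $c_1$ is small.

*The fine part.* Let $N\ge N_0$ be a power of $2^d$, and partition the cube into $N$ equal dyadic cells $Q$. Ignore cells of mass zero. Let $\bar u_Q$ be the $\mu$-average of $u$ on $Q$, and put

$$B_N=\sum_Q\mu(Q)|\bar u_Q|.$$

Approximating $h-g_h$ by its values at the cell centers and telescoping, we get

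$$\sup_h\langle u,h-g_h\rangle\le C\sum_{N\ge N_0}N^{-1/p}B_N.\tag{6.3}$$

To bound $B_N$, let $n_Q$ be the number of data inputs in $Q$, and let $l=\max\{1,n/N\}$. Define a predictor of the residual by

$$v(x)=\frac1{\max\{n_Q,l\}}\sum_{i:\,X_i\in Q}\big(Y_i-s(X_i)\big),\qquad x\in Q.$$

Put $w_Q=\mathbb E[\min\{1,n_Q/l\}\mid\mu]$ and $W=\mathbb E\sum_Q\mu(Q)\bar u_Q^2w_Q$. Given $P$ and $n_Q$, the summands defining $v$ are independent, have mean $\bar u_Q$, and are bounded by 3. Hence

$$\mathbb E\langle u,v\rangle=W,\qquad\mathbb E\|v\|^2\le W+9/l.$$

Since $v(X)$ is a function of $(D_n,X)$, the definition of $a_n$ and the Cauchy–Schwarz inequality give $W^2\le a_n(W+9/l)$. As $N\ge N_0\ge cnt$ and $t\le4$, it follows that

$$W\le a_n+3\sqrt{a_n/l}\le C\sqrt{t/l}.$$

For fixed $\mu$, the Cauchy–Schwarz inequality also gives

$$w_Q\ge\mathbb E\frac{n_Q}{n_Q+l}\ge\frac{(\mathbb En_Q)^2}{\mathbb E[n_Q(n_Q+l)]}\ge\frac{n\mu(Q)}{n\mu(Q)+2l}.$$

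Thus $\sum_Q\mu(Q)/w_Q\le3\max\{1,N/n\}$, and so $(\mathbb EB_N)^2\le3W\max\{1,N/n\}$. Together with $B_N\le2$, this yields

$$\mathbb EB_N\le C\begin{cases}(tN/n)^{1/4}&\text{if }N\le n,\\ \min\{1,(N\sqrt t/n)^{1/2}\}&\text{if }N>n.\end{cases}$$

*Summation.* Take expectations in (6.3). Since $p>2$, the terms with $N>n$ sum to at most $C(\sqrt t/n)^{1/p}$. If $p<4$, the terms with $N\le n$ sum to at most $C(nt)^{-1/p}t^{1/2}$. If $p\ge4$, they sum to at most

$$Ct^{1/4}n^{-1/p}\log(8/t)\le C(\sqrt t/n)^{1/p}.$$

Now (6.2) gives

$$t\le C\Big[(nt)^{-2/p}+(nt)^{-1/p}t^{1/2}+(\sqrt t/n)^{1/p}\Big].$$

Solving for $t$, we find $\tau_m\le C(m^{-2/(p+2)}+m^{-2/(2p-1)})$. The result follows from (3.1). □

For Lipschitz functions, $p=d$. The classical rate $n^{-2/(d+2)}$ thus survives misspecification under an unknown input distribution exactly when $d\le3$, with the cases $d\le2$ covered by [15] up to logarithms. For $d\ge4$, knowing the input distribution improves the worst-case rate by a power of $n$. No assumption links the labels to the inputs, so this is a natural example for the question, discussed in [6], of when unlabeled data can improve a learning rate.

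### 6.3 Parities

Finally, we show that the rate of the universal estimation error can be unavoidable, even when $\mu$ is known.

**Theorem 6.3** *For every $p>2$ there is a convex class $\mathcal H$ with values in $[-1/2,1/2]$ such that $\mathrm{fat}_\gamma(\mathcal H)\asymp\gamma^{-p}$ for small $\gamma$ and*

$$\sup_\mu V_n(\mathcal H,\mu)\asymp V_n(\mathcal H)\asymp n^{-1/p}.$$

*Proof* Let $\mathcal X$ be the disjoint union of the cubes $\{0,1\}^N$, where $N$ runs over the powers of two. For $a\in\{0,1\}^N$, let $\chi_a(x)=(-1)^{a\cdot x}$ on that cube and $\chi_a=0$ elsewhere. Put $t_N=\frac12N^{-1/p}$, and let $\mathcal H$ be the convex hull of all the functions $\pm t_N\chi_a$.

Rademacher averages are unchanged by convex hulls. By the maximal inequality for finite classes, the Rademacher average of $\mathcal H$ on any $n$ points is at most

$$n^{-1/p}+C\sum_{N\le n}t_N\sqrt{N/n}\le Cn^{-1/p}.$$

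On a $\gamma$-shattered set the average is at least $\gamma$, so $\mathrm{fat}_\gamma(\mathcal H)\le C\gamma^{-p}$. Symmetrization and contraction also give $V_n(\mathcal H)\le Cn^{-1/p}$. Conversely, the $N$ unit vectors of $\{0,1\}^N$ are $t_N$-shattered, so the fat-shattering dimension has the stated order.

Now let $\mu$ be uniform on $\{0,1\}^N$, let $s=0$, and let $\eta=\chi_a$ with $a$ uniform. Then $\Delta_s\ge2t_N-t_N^2\ge t_N$. Parities are orthonormal, so for $m=N/2$ and large $N$,

$$\log\mathbb Ee^{m\langle u,u'\rangle}\le2^{-N}e^{N/2}\le mt_N/32.$$

Thus $\rho_{N/2}\ge t_N$. Choosing $N\in[4n,8n)$ in Theorem 4.1 proves the lower bound for large $n$. The remaining values of $n$ follow by monotonicity. □
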